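# JOINT DESCENT ONLINE: ONE MODEL MATCHES A SUBEXPONENTIAL POPULATION AGAINST ADAPTIVE CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joint Descent trains weights $x$ with gradients and tunes hyperparameters $y$ with function values, using a single copy of the weights. Population-based methods keep many copies. We ask what the extra copies buy when losses arrive in a stream and each can be queried at only one point. We consider bounded, Lipschitz, jointly convex losses on Euclidean balls, with $m$ hyperparameters and at least $m$ weights. The adversary sees the current population, but not which member will be used or with which hyperparameters. For every population size $k\le e^{m/2000}$, the minimax regret over $T\ge m^2$ rounds, against hyperparameters bounded away from the boundary, is $\Theta(\sqrt m\,T^{3/4})$. For smooth losses it is $\Theta((mT)^{2/3})$, and we determine the strongly convex rates up to a logarithm. A one-point version of Joint Descent attains all of these rates with one model. Training alone and tuning alone each admit regret of order $\sqrt T$, up to dimension and logarithmic factors, so in this setting training is not free. The lower bound uses optimal transport to hide a descent direction from exponentially many points at once.

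## 1 INTRODUCTION

Hyperparameters are increasingly adjusted while a model is being trained. The Joint Descent algorithm of Anonymous (n.d.) is a simple model of this practice. At each iteration it flips a coin, then takes either a gradient step in the weights or a zeroth-order step in the hyperparameters. For a fixed objective with condition number $\kappa$ and $m$ hyperparameters, that paper gives an accelerated bound of $\tilde O(m\sqrt\kappa)$ iterations, and reads it as saying that training adds nothing to the cost of tuning. Gladin et al. (2021) study related mixed oracles, also for a fixed objective.

Joint Descent tries each random hyperparameter setting on the weights it currently holds. Other methods do not. Population-based training maintains several sets of weights (Jaderberg et al., 2017), and self-tuning networks compute the weights from the sampled hyperparameters (MacKay et al., 2019). This difference can matter when the data change from round to round, because two settings can then never be compared on the same loss.

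Without weights, this streaming problem is bandit convex optimization. Its classical algorithms estimate a gradient from one value. Their regret grows like $T^{3/4}$ for Lipschitz losses (Flaxman et al., 2005), like $T^{2/3}$ under smoothness or strong convexity (Saha & Tewari, 2011; Agarwal et al., 2010), and like $\sqrt{\kappa T}$ under both (Hazan & Levy, 2014). Hu et al. (2016) prove lower bounds of this kind for methods that see the losses only through a biased, noisy gradient oracle.

For unrestricted algorithms, the classical rates are not optimal. Regret $\mathrm{poly}(m,\ln T)\sqrt T$ is attainable for all bounded convex losses, even against an adaptive adversary (Bubeck et al., 2017; Foster et al., 2022). Bakhtiari et al. (2026) recently obtained $\tilde O(m^{3/2}\sqrt T)$ for adversarial losses. Rajaraman & Han (2026) prove a lower bound of $\Omega(\sqrt m\,T^{3/4})$, but only for $m^2\le T\le m^{10/3}$. The lower bounds of Obozov et al. (2026) for smooth and strongly convex classes likewise match the classical rates in a limited range. We show that once weights are trained alongside the hyperparameters, the classical rates become optimal at every horizon, unless the population is exponentially large.

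### 1.1 Our setup

Let $X\subset\mathbb R^{n_x}$ and $Y\subset\mathbb R^m$ be the closed unit balls. A *$k$-model learner* plays the following game for $t=1,\dots,T$.

1. The learner announces a population $S_t\subset X$ of at most $k$ weight vectors.
2. The adversary, who knows $S_1,\dots,S_t$ and the earlier plays, secretly chooses a jointly convex loss $f_t$.
3. The learner picks $x_t\in S_t$ and any $y_t\in Y$, possibly at random. It pays $V_t=f_t(x_t,y_t)$, and observes $V_t$ and a subgradient $g_t\in\partial_xf_t(x_t,y_t)$.

Both observations are exact. The learner has unlimited memory and computation, and may replace its whole population in every round. If $S_t$ is determined by the earlier plays and feedback, an ordinary adaptive adversary can compute it, and the announcement gives nothing away. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t,y_t)-\min_{(x,y)\in X\times\frac12Y}\ \sum_{t=1}^Tf_t(x,y).\tag{1}$$

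The factor $\frac12$ leaves room to perturb the hyperparameters. Removing it only increases the regret, so our lower bounds do not depend on it.

### 1.2 Our contributions

We determine the minimax expected regret of this game.

**Theorem 1** (Informal Restatement of Theorems 3 and 5). *Let $n_x\ge m\ge1$ and $1\le k\le e^{m/2000}$. Let the losses be jointly convex and 1-Lipschitz with values in $[0,1]$, and let $0<\alpha\le1/64$. The minimax expected regret (1) of $k$-model learners is as follows.*

| Additional assumptions | Horizon | Minimax regret |
|---|---|---|
| none | $T\ge m^2$ | $\Theta(\sqrt m\,T^{3/4})$ |
| 1-smooth | $T\ge m^2$ | $\Theta((mT)^{2/3})$ |
| $\alpha$-strongly convex | $T\ge m^2/\alpha^4$ | $\tilde\Theta((m^2T^2/\alpha)^{1/3})$ |
| both, with $\kappa=1/\alpha$ | $T\ge m^2\kappa^3$ | $\tilde\Theta(m\sqrt{\kappa T})$ |

*The constants are absolute, and $\tilde\Theta$ hides a factor of at most $\sqrt{\ln(eT)}$.*

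No entry depends on $k$. Thus $e^{m/2000}$ models improve on one model by at most a constant factor in the first two rows, and a logarithmic factor in the last two. The theorem also shows that training and tuning together are harder than either alone. With one weight, one hyperparameter and one model, each task separately has regret $\tilde O(\sqrt T)$, while the joint task has regret $\Theta(T^{3/4})$.

The upper bounds follow from the classical one-point analysis. The new result is the lower bound, and its main ingredient is Lemma 4. Given any $e^{m/2000}$ points of $\mathbb R^m$, the lemma builds convex functions that all agree on those points, although each is nearly linear and their slopes point in almost all of the $2^m$ diagonal directions. As a by-product, online optimization of Lipschitz convex losses from this many announced function evaluations per round has linear regret (Corollary 7).

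Some restrictions deserve mention.

- The adversary must see the population. Otherwise any learner could sample its weights first and call the sample a population of one.
- Some bound on $k$ is necessary. When $n_x=m$, a population with $\ln k=O(m\ln T)$ restores $\sqrt T$ regret (Proposition 6). We do not settle the range in between.
- We have not optimized the constant $2000$. The case $k=1$ is covered for every $m$, but $k\ge2$ requires large $m$.
- Our results concern changing losses, so they do not conflict with the offline guarantee for Joint Descent.

## 2 PRELIMINARIES

We write $z=(x,y)$, use $\|\cdot\|$ for the Euclidean norm, and let $\mathrm{dist}(y,S)$ be the Euclidean distance from $y$ to $S$. The cube is $\Omega=\{-1,1\}^m$, and two of its points are *neighbors* if they differ in one coordinate. The letters $c,C$ denote positive absolute constants.

**Definition 2.** *For $0\le\alpha\le1/64$, let $\mathcal F_2(\alpha)$ be the class of $\alpha$-strongly convex functions on $\mathbb R^{n_x+m}$ that, on $X\times Y$, take values in $[0,1]$ and have subgradients of norm at most 1. Let $\mathcal F_1(\alpha)$ be the subclass with 1-Lipschitz gradient. The case $\alpha=0$ means plain convexity.*

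The index $\nu\in\{1,2\}$ of the class $\mathcal F_\nu(\alpha)$ lets us write all four rates in one formula. Put

$$\varepsilon_\nu(\alpha)=\min\left\{1,\ \Big(\frac{m^2}{T}\Big)^{\frac1{\nu+2}},\ \Big(\frac{m^2}{\alpha T}\Big)^{\frac1{\nu+1}}\right\},\tag{2}$$

omitting the last entry when $\alpha=0$. The entries of Theorem 1 are the values of $T\varepsilon_\nu(\alpha)$.

### 2.1 Standard guarantees

Consider projected online gradient descent on a convex set of diameter at most 3, with gradients of norm at most $G$. With steps $1/(G\sqrt T)$, its regret on any sequence of convex losses is $O(G\sqrt T)$ (Zinkevich, 2003). With steps $2/(\alpha t)$, its regret on any sequence of $\alpha/2$-strongly convex losses is $O(G^2\ln(eT)/\alpha)$ (Hazan et al., 2007).

We also use two facts about a uniform $\omega\in\Omega$ (see Boucheron et al., 2013). First, if $\varphi$ changes by at most 1 between neighbors, the bounded differences inequality gives

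$$\mathbb E\,e^{\lambda(\varphi(\omega)-\mathbb E\varphi(\omega))}\le e^{\lambda^2m/8}\qquad\text{for all }\lambda\in\mathbb R.\tag{3}$$

Second, for a random variable $H$ and a bounded function $\Psi$, the variational formula for relative entropy gives

$$\mathbb E\,\Psi(\omega,H)\le I(\omega;H)+\sup_h\,\ln\mathbb E\,e^{\Psi(\omega,h)},\tag{4}$$

where $I$ is mutual information in nats.

## 3 JOINT OPTIMIZATION REGRET RATES

The proofs for this section are in Appendices A–C.

### 3.1 One model

We first adapt Joint Descent to one query per loss, using the estimator of Flaxman et al. (2005) for the tuning step. The algorithm has population $S_t=\{x_t\}$. It splits its rounds evenly between training and tuning, and reads only one of the two observations in each round.

> **Algorithm 1: One-Point Joint Descent**
>
> **Input:** radius $0<r\le1/2$, step sizes $\eta_t$. Set $z_1=(x_1,\bar y_1)=0$.
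>
> **For** $t=1,\dots,T$, flip a fair coin to choose one of the first two steps, then update.
>
> - **Training step:** Draw $v$ uniformly from the unit ball. Play $(x_t,\bar y_t+rv)$ and set $\hat g_t=(2g_t,\,0)$.
> - **Tuning step:** Draw $v$ uniformly from the unit sphere. Play $(x_t,\bar y_t+rv)$ and set $\hat g_t=(0,\,2mV_tv/r)$.
> - **Update:** Let $z_{t+1}=(x_{t+1},\bar y_{t+1})$ be the projection of $z_t-\eta_t\hat g_t$ onto $X\times\frac12Y$.

The perturbation costs $r$ per round for Lipschitz losses and $r^2$ for smooth ones, while the estimate has size $m/r$. Balancing these gives the following bound.

**Theorem 3.** *Let $\nu\in\{1,2\}$ and $0\le\alpha\le1/64$. For every $n_x$, $m$ and $T$ there are $r$ and $(\eta_t)$ such that, against every adversary with losses in $\mathcal F_\nu(\alpha)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le CT\,\varepsilon_\nu\big(\alpha/\ln(eT)\big).$$

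### 3.2 Hiding a slope from a population

We begin informally. Suppose the loss has a valley along $y=x$, so that each hyperparameter setting works well only with matching weights. Suppose also that the valley floor slopes in a hidden direction $\omega$, through a term that depends only on $y$. The gradient in $x$ then says nothing about $\omega$. A learner with one model must probe the slope by moving $y$ away from $x$, and it pays for climbing the valley wall.

A population appears to avoid this cost. The learner can spread its members along the valley and compare their losses. If the floor is linear, $m+1$ members determine its slope. To prevent this, the adversary must bend the floor so that its height at every member is independent of $\omega$, while keeping it convex and keeping most of the slope. The members can be in any position, with clusters at many scales.

Our solution is to transport the uniform measure on $\Omega$ optimally onto the population. The dual potential is a convex function whose subdifferential at each member contains a $1/k$ fraction of $\Omega$. This is a discrete form of the power diagrams with prescribed cell masses of Aurenhammer et al. (1998). By concentration of measure, a typical $\omega$ is close to all $k$ subdifferentials at once. The same $k$ heights are therefore consistent with a slope near $\omega$, for almost every $\omega$.

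**Lemma 4** (Masking). *Let $S\subset\mathbb R^m$ be nonempty with at most $k$ points. There are numbers $D_S(\omega)\in[0,3m]$ and convex functions $h_{\omega,w}:\mathbb R^m\to\mathbb R$, for $\omega\in\Omega$ and $w\in(0,\infty]$, with the following properties. Write $h_\omega=h_{\omega,\infty}$.*

*(a) Each $h_{\omega,w}$ is $\sqrt m$-Lipschitz. Its restriction to $S$ does not depend on $\omega$ or $w$, and it vanishes at some point of $S$.*

*(b) Every subgradient $p$ of $h_\omega$, at every point, satisfies $\langle p,\omega\rangle\ge m-D_S(\omega)$ and $\|p-\omega\|^2\le2D_S(\omega)$.*

*(c) We have $h_{\omega,w}(y)\ge h_\omega(y)$, with equality when $\mathrm{dist}(y,S)\le w$.*

*(d) If $\omega,\omega'$ are neighbors, then*

$$|h_{\omega,w}(y)-h_{\omega',w}(y)|\le\frac{8000}{\sqrt m}\min\{w,\mathrm{dist}(y,S)\}.$$

*(e) For uniform $\omega$, we have $\mathbb E\,e^{D_S(\omega)/30}\le k^2e^{m/870}$.*

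The bound in (d) does not involve $k$, which is why our rates do not. Property (e) also applies to populations chosen with partial knowledge of $\omega$. Suppose that $k\le e^{m/2000}$ and that $S$ is a function of a random variable $H$ with $I(\omega;H)\le10^{-4}m$. Then (4) and (e) give

$$\mathbb E\,D_S(\omega)\le30\Big(10^{-4}+10^{-3}+\frac1{870}\Big)m\le0.068\,m.\tag{5}$$

### 3.3 Lower bound for every population

The adversary keeps $\omega$ fixed and rebuilds the floor around the population in each round. In the nonsmooth case it uses $h_{\omega,w}$ on the valley walls, so that climbing far up a wall reveals no more than staying near the floor. A tube around a linear relation between two blocks of variables also appears in Rajaraman & Han (2026). Their tube is hidden from the learner, whereas our valley is known. The use of a random sign vector and additive noise is standard (Shamir, 2013).

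> **Algorithm 2: The Adversary**
>
> **Input:** $\nu$, $\alpha$ and $0<\epsilon\le1/8$. Set $\mu=\max\{\epsilon,8\alpha\}$, $a=\sqrt{\mu\epsilon/m}$, $w=8\epsilon$ and $Q(x,y)=\frac\mu2(\|x\|^2+\|y\|^2)$. Draw $\omega$ uniformly from $\Omega$.
>
> **For** $t=1,\dots,T$, apply Lemma 4 to $S_t$, then do the following.
>
> - **If $\nu=2$,** set $F_t(x,y)=Q(x,y)+\max\big\{a\,h_\omega(y),\ \|y-x\|-w+a\,h_{\omega,w}(y)\big\}$.
> - **If $\nu=1$,** set $F_t(x,y)=Q(x,y)+\frac12\|y-x\|^2+M_\omega(y)$, where $M_\omega(y)=\min_{y'}\big\{a\,h_\omega(y')+\frac12\|y-y'\|^2\big\}$.
> - Draw $\xi_t$ independently with density $q(\xi)=4\sin^2(2\pi\xi)$ on $[0,\frac12]$, and play $f_t=(F_t+1)/8+\xi_t$.

Algorithm 2 is written for $n_x=m$. When $n_x>m$, replace $x$ and the members of $S_t$ by their first $m$ coordinates everywhere except in $Q$.

**Theorem 5.** *Let $\nu\in\{1,2\}$, $0\le\alpha\le1/64$, $n_x\ge m\ge1$, $T\ge1$ and $1\le k\le e^{m/2000}$. There is an absolute constant $c_1$ such that Algorithm 2 with $\epsilon=c_1\varepsilon_\nu(\alpha)$ plays losses in $\mathcal F_\nu(\alpha)$ and forces every $k$-model learner to have*

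$$\mathbb E\,\mathrm{Reg}_T\ge cT\,\varepsilon_\nu(\alpha).$$

## 4 CONSEQUENCES

### 4.1 Very large populations

When $n_x=m$, the bound on $\ln k$ in Theorem 5 is sharp up to a factor $O(\ln T)$. We use the following known result (Bubeck et al., 2017; see also Foster et al., 2022). On any convex body in $\mathbb R^n$, there is a bandit algorithm $\mathcal A$ with expected regret $\mathrm{poly}(n,\ln T)\sqrt T$ against adaptively chosen convex losses with values in $[0,1]$.

**Proposition 6.** *If $k\ge(3T^2)^{n_x}$, some $k$-model learner has expected regret $\mathrm{poly}(n_x+m,\ln T)\sqrt T$ on $\mathcal F_2(0)$.*

*Proof.* Let every $S_t$ be the same $T^{-2}$-net of $X$, of size at most $(3T^2)^{n_x}$. Run $\mathcal A$ on $X\times Y$. When it proposes $(\tilde x_t,y_t)$, round $\tilde x_t$ to a nearest net point $x_t$, play $(x_t,y_t)$, and report $(V_t+U_t)/2$ to $\mathcal A$, where $U_t$ is uniform on $[0,1]$.

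Compare this with the process that reports $(f_t(\tilde x_t,y_t)+U_t)/2$ instead. That process is a legitimate run of $\mathcal A$ on the convex losses $(f_t+U_t)/2$. Given the past, the loss and the proposal, the two reports differ by at most $T^{-2}$ in total variation. The joint laws of all the $f_t$ and all the proposals therefore differ by at most $1/T$. This changes the expected regret by at most 2, and rounding adds at most $1/T$. ∎

### 4.2 Multi-point feedback

Lemma 4 also applies when there are no weights. Agarwal et al. (2010) show that for smooth convex losses, $m+1$ deterministically chosen evaluations per round give $O(\sqrt T)$ regret. Without smoothness, exponentially many evaluations are needed even for sublinear regret.

**Corollary 7.** *Suppose that in each round a learner announces at most $e^{m/2000}$ points of the unit ball of $\mathbb R^m$, after which the adversary chooses a 1-Lipschitz convex loss. The learner observes the exact loss at all of its points and pays the smallest value. Then the adversary can force expected regret at least $T/2$ against the best fixed point of the ball.*

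*Proof.* Draw $\omega$ uniformly and play $f_t=h_\omega/\sqrt m$, with Lemma 4 applied to the announced set. By (a), everything the learner observes is independent of $\omega$. So is the point $s_t$ at which it pays, if ties are broken by a fixed rule. Let $y^*=-\omega/\sqrt m$ and $D_t=D_{S_t}(\omega)$. Applying (b) to a subgradient at $y^*$ gives

$$f_t(s_t)-f_t(y^*)\ge\frac{\langle\omega,s_t\rangle}{\sqrt m}-\sqrt{\frac{2D_t}m}+1-\frac{D_t}m.$$

By (5) and Jensen's inequality, the expectation is at least $1-0.068-\sqrt{0.136}>1/2$. ∎

## REFERENCES

Alekh Agarwal, Ofer Dekel, and Lin Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

Anonymous. Joint Descent: Training and tuning simultaneously. Manuscript, n.d.

Franz Aurenhammer, Friedrich Hoffmann, and Boris Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

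Alireza Bakhtiari, Kevin Jamieson, Tor Lattimore, and Lillian Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. *arXiv:2611.33531*, 2026.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Sébastien Bubeck, Yin Tat Lee, and Ronen Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

Abraham Flaxman, Adam Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

Dylan Foster, Alexander Rakhlin, Ayush Sekhari, and Karthik Sridharan. On the complexity of adversarial decision making. *arXiv:2206.13063*, 2022.

Egor Gladin, Abdurakhmon Sadiev, Alexander Gasnikov, Pavel Dvurechensky, Aleksandr Beznosikov, and Mohammad Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. *arXiv:2103.00434*, 2021.

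Elad Hazan, Amit Agarwal, and Satyen Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

Elad Hazan and Kfir Levy. Bandit convex optimization: Towards tight bounds. In *NeurIPS*, 2014.

Xiaowei Hu, Prashanth L. A., András György, and Csaba Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. In *AISTATS*, 2016.

Max Jaderberg et al. Population based training of neural networks. *arXiv:1711.09846*, 2017.

Matthew MacKay, Paul Vicol, Jon Lorraine, David Duvenaud, and Roger Grosse. Self-tuning networks: Bilevel optimization of hyperparameters using structured best-response functions. *arXiv:1903.03088*, 2019.

Arkadi Nemirovski, Anatoli Juditsky, Guanghui Lan, and Alexander Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

Mark Obozov, Darina Dvinskikh, and Alexander Gasnikov. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. *arXiv:2612.49284*, 2026.

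Nived Rajaraman and Yanjun Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. *arXiv:2607.18652*, 2026.

R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

Ankan Saha and Ambuj Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. In *AISTATS*, 2011.

Ohad Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013.

Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A PROOF OF THEOREM 3

Let $\epsilon=\varepsilon_\nu(\alpha/\ln(eT))$. If $\epsilon=1$, the claim follows from $\mathrm{Reg}_T\le T$. Otherwise take $r=\frac12\epsilon^{\nu/2}$. Let $\mathbb E_t$ condition on the past and on $f_t$, and put $K=X\times\frac12Y$.

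**Smoothing.** Define $f_t^r(x,y)=\mathbb E_vf_t(x,y+rv)$, with $v$ uniform in the unit ball. This function is $\alpha$-strongly convex. It is differentiable in $y$, and its $y$-gradient is the mean of $(m/r)f_t(x,y+rv)v$ over the unit sphere (Flaxman et al., 2005).

Let $\bar g_t=\mathbb E_t\hat g_t$. Its $y$-part is $\nabla_yf_t^r(z_t)$, and its $x$-part is a subgradient of $f_t^r(\cdot,\bar y_t)$ at $x_t$. Every partial subgradient of a finite convex function extends to a joint subgradient (Rockafellar, 1970, Theorem 23.9). The $y$-part of that extension must be $\nabla_yf_t^r(z_t)$. Hence $\bar g_t\in\partial f_t^r(z_t)$.

At any point of $K$, a mean-zero perturbation of $y$ of norm at most $r$ raises the expected loss by an amount between 0 and $r^{2/\nu}\le\epsilon$. This follows from Jensen's inequality, together with the Lipschitz bound when $\nu=2$ and smoothness when $\nu=1$. Therefore

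$$\mathbb E\,\mathrm{Reg}_T\le2T\epsilon+\mathbb E\max_{z\in K}\sum_t\big(f_t^r(z_t)-f_t^r(z)\big).$$

**Gradient descent.** Define

$$\ell_t(z)=\langle\hat g_t,z-z_t\rangle+\tfrac\alpha4\|z-z_t\|^2,\qquad \ell_t'(z)=\langle\bar g_t-\hat g_t,z-z_t\rangle+\tfrac\alpha4\|z-z_t\|^2.$$

Strong convexity gives $f_t^r(z_t)-f_t^r(z)\le-\ell_t(z)-\ell_t'(z)$. Both functions are $\alpha/2$-strongly convex, with gradients of norm at most $G=6m/r$ on $K$. Use the better of the two step-size rules of Section 2.1, whose regret bound is

$$R=C\min\{G\sqrt T,\ G^2\ln(eT)/\alpha\}.$$

Algorithm 1 is online gradient descent on $(\ell_t)$, and $\ell_t(z_t)=0$. So $-\sum_t\ell_t(z)\le R$ for all $z\in K$.

Following Nemirovski et al. (2009), let $z_t'$ be the iterates of an auxiliary run of online gradient descent on $(\ell'_t)$. Then $-\sum_t\ell_t'(z)\le R-\sum_t\ell_t'(z_t')$ for all $z\in K$. Since $z_t'$ is determined before round $t$, we have $\mathbb E_t\ell_t'(z_t')\ge0$. Hence

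$$\mathbb E\,\mathrm{Reg}_T\le2T\epsilon+2R\le2T\epsilon+C\min\left\{\frac{m\sqrt T}{\epsilon^{\nu/2}},\ \frac{m^2\ln(eT)}{\alpha\,\epsilon^{\nu}}\right\}.$$

By the choice of $\epsilon$, one of the two entries of the minimum equals $T\epsilon$. ∎

## B PROOF OF LEMMA 4

We may assume that $S=\{s_1,\dots,s_k\}$ has exactly $k$ points. Put $\gamma=10^{-3}$.

**The potential.** Maximize $\sum_{\sigma,j}\pi(\sigma,j)\langle\sigma,s_j\rangle$ over couplings $\pi$ of the uniform measures on $\Omega$ and on $\{1,\dots,k\}$. By linear programming duality, there are numbers $\phi(\sigma)$ and $v_j$ with

$$\phi(\sigma)+v_j\ge\langle\sigma,s_j\rangle\qquad\text{for all }\sigma,j,$$

and with equality on the support of an optimal $\pi$. Choose them by a fixed measurable rule, and shift them so that $v_1=0$. Let $A_j$ be the set of $\sigma$ for which equality holds with index $j$. Then

$$2^{-m}|A_j|\ge\sum_\sigma\pi(\sigma,j)=1/k.$$

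Define

$$\bar h(y)=\max_{\sigma\in\Omega}\{\langle\sigma,y\rangle-\phi(\sigma)\}.$$

This function is convex and 1-Lipschitz for the $\ell_1$ norm, so it is $\sqrt m$-Lipschitz for the Euclidean norm. We have $\bar h(s_j)=v_j$, and every $\sigma\in A_j$ is a subgradient of $\bar h$ at $s_j$.

**The functions.** Let $d_j(\omega)$ be the Hamming distance from $\omega$ to $A_j$. Define

$$D_S(\omega)=2\max_jd_j(\omega)+\gamma m,\qquad\theta(\omega)=m-D_S(\omega),$$

$$h_{\omega,w}(y)=\inf\Big\{\bar h(y+\tau\omega)-\tau\,\theta(\omega)\ :\ 0\le\tau\le\frac{2w}{\gamma\sqrt m}\Big\}.\tag{6}$$

Clearly $D_S(\omega)\in[0,3m]$.

Fix $y$ and $\omega$. Let $s_j$ be a point of $S$ nearest to $y$, and let $\sigma\in A_j$ be nearest to $\omega$. Then $\langle\sigma,\omega\rangle=m-2d_j(\omega)\ge\theta(\omega)+\gamma m$. For $\tau\ge0$,

$$\begin{aligned}\bar h(y+\tau\omega)-\tau\theta(\omega)&\ge\bar h(s_j)+\langle\sigma,y-s_j\rangle+\tau\gamma m\\&\ge\bar h(y)-2\sqrt m\,\mathrm{dist}(y,S)+\tau\gamma m.\end{aligned}$$

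The value at $\tau=0$ is $\bar h(y)$. Hence the infimum in (6) is attained, and every minimizer satisfies

$$\tau\le\frac{2\min\{w,\mathrm{dist}(y,S)\}}{\gamma\sqrt m}.\tag{7}$$

The expression in (6) is jointly convex in $(y,\tau)$, so $h_{\omega,w}$ is convex.

**(a)** An infimum of $\sqrt m$-Lipschitz functions is $\sqrt m$-Lipschitz. At $y=s_j$, (7) forces $\tau=0$, so $h_{\omega,w}(s_j)=v_j$. Finally, $v_1=0$.

**(b)** If $\tau$ is a minimizer for $h_\omega(y)$, then $\tau+1$ is feasible for $h_\omega(y-\omega)$. So any subgradient $p$ at $y$ satisfies

$$h_\omega(y)-\langle p,\omega\rangle\le h_\omega(y-\omega)\le h_\omega(y)-\theta(\omega).$$

Thus $\langle p,\omega\rangle\ge\theta(\omega)$. Since $\|p\|^2\le m$, we also get $\|p-\omega\|^2\le2m-2\theta(\omega)=2D_S(\omega)$.

**(c)** Restricting the range of $\tau$ cannot lower the infimum. If $\mathrm{dist}(y,S)\le w$, then (7) shows that a minimizer for $h_\omega(y)$ lies in the restricted range.

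**(d)** For neighbors $\omega,\omega'$, we have $|\theta(\omega)-\theta(\omega')|\le2$ and $|\bar h(y+\tau\omega)-\bar h(y+\tau\omega')|\le2\tau$. Taking $\tau$ to be a minimizer for $\omega$ gives $h_{\omega',w}(y)\le h_{\omega,w}(y)+4\tau$. Now apply (7), and exchange the roles of $\omega$ and $\omega'$.

**(e)** Apply (3) to $d_j$ with both $\lambda$ and $-\lambda$, where $\lambda>0$. This gives $\mathbb Ee^{\lambda d_j}\cdot\mathbb Ee^{-\lambda d_j}\le e^{\lambda^2m/4}$. The second factor is at least $2^{-m}|A_j|\ge1/k$. Hence $\mathbb Ee^{\lambda d_j}\le ke^{\lambda^2m/4}$, which is an inequality of Talagrand (1995). Taking $\lambda=1/15$ and summing over $j$,

$$\mathbb E\,e^{D_S(\omega)/30}\le e^{\gamma m/30}\,k^2e^{m/900}\le k^2e^{m/870}.\qquad∎$$

## C PROOF OF THEOREM 5

We first bound the information carried by one observed value. Let $q$ be the density in Algorithm 2.

**Lemma 8.** *Let $b$ be a random sign with any distribution, let $v_+,v_-\in[0,\frac12]$, and let $\xi\sim q$ be independent of $b$. Then $I(b;v_b+\xi)\le64\pi^2(v_+-v_-)^2$.*

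*Proof.* Let $q_\pm$ be the densities of $v_\pm+\xi$, and let $P=\max\{q_+,q_-\}$. All three vanish outside $[0,1]$. The mutual information is at most the larger of the relative entropies of $q_+$ and $q_-$ with respect to any one density. We use the density $P/\int P$. Applying $\ln u\le u-1$ to both logarithms, with integrals over $\{P>0\}$,

$$\int q_\pm\ln\frac{q_\pm}P+\ln\int P\ \le\ \int\frac{(P-q_\pm)^2}P\ \le\ 4\int\big(\sqrt P-\sqrt{q_\pm}\big)^2.$$

The function $\sqrt q$ is $4\pi$-Lipschitz on $\mathbb R$, so $|\sqrt P-\sqrt{q_\pm}|\le4\pi|v_+-v_-|$. ∎

We now prove the theorem for $n_x=m$. For $n_x>m$, use the convention stated after Algorithm 2 and pad the comparator's weights with zeros. The argument is otherwise unchanged.

Let $\epsilon=c_1\varepsilon_\nu(\alpha)$, where $c_1\le1/8$ is fixed in Step 5. By the definitions and (2),

$$\epsilon\le\mu\le\tfrac18,\qquad a^2m=\mu\epsilon,\qquad T\mu\epsilon^{\nu+1}\le8c_1^2m^2.\tag{8}$$

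Write $u_t=y_t-x_t$ and $D_t=D_{S_t}(\omega)$. We suppress the dependence of $h_{\omega,w}$ and $M_\omega$ on $t$.

**Step 1: the losses are admissible.** By Lemma 4(a), the function $ah_{\omega,w}$ has Lipschitz constant $a\sqrt m\le1/8$ and absolute value at most $1/4$ on $Y$.

The function $M_\omega$ is the Moreau envelope of $ah_\omega$. It is therefore convex, $a\sqrt m$-Lipschitz and 1-smooth. The minimizer $y'$ in its definition satisfies $\|y'-y\|\le a\sqrt m$, and

$$ah_\omega-\tfrac12a^2m\le M_\omega\le ah_\omega.\tag{9}$$

In both cases $F_t-Q$ is convex, so $F_t$ is $\mu$-strongly convex. On $X\times Y$ we have $\|y-x\|\le2$, so $F_t$ takes values in $[-1,3]$ and has subgradients of norm at most 4. For $\nu=1$, its gradient has Lipschitz constant at most $\mu+2+1\le4$. Since $\mu/8\ge\alpha$, it follows that $f_t\in\mathcal F_\nu(\alpha)$.

**Step 2: the gradients reveal nothing.** For $\nu=1$, we have $\nabla_xF_t=\mu x+x-y$, which does not involve $\omega$.

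For $\nu=2$, we claim that for all $x$ near $x_t$,

$$F_t(x,y_t)=Q(x,y_t)+(\|y_t-x\|-w)_++a\,h_{\omega,w}(y_t).\tag{10}$$

If $\|u_t\|\le w$, then $\mathrm{dist}(y_t,S_t)\le w$. Lemma 4(c) gives $h_\omega(y_t)=h_{\omega,w}(y_t)$, and (10) holds for all $x$. If $\|u_t\|>w$, the second entry of the maximum is the larger one near $x_t$, because $h_{\omega,w}\ge h_\omega$. This proves (10).

So $\partial_xf_t(x_t,y_t)$ depends only on $(x_t,y_t)$. The adversary returns its element of least norm.

Let $H$ consist of the learner's random seed and the values $V_1,\dots,V_T$. By induction on $t$, the seed and $V_1,\dots,V_{t-1}$ determine $S_t$, $x_t$, $y_t$ and $g_t$.

**Step 3: the values reveal little.** Fix $S_t$, $x_t$ and $y_t$. We claim that replacing $\omega$ by a neighbor changes $F_t(x_t,y_t)$ by at most $8000\,a\,\delta_t/\sqrt m$, where

$$\delta_t=w\quad(\nu=2),\qquad\qquad\delta_t=\|u_t\|+a\sqrt m\quad(\nu=1).$$

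For $\nu=2$, this follows from (10) and Lemma 4(d). For $\nu=1$, insert the minimizer $y'$ for either sign vector into the definition of the other envelope. Since $\mathrm{dist}(y',S_t)\le\delta_t$, Lemma 4(d) gives the claim.

Let $\omega_{-i}$ denote $\omega$ without its $i$th coordinate. The coordinates are independent, so

$$I(\omega;H)=\sum_iI(\omega_i;H,\omega_1,\dots,\omega_{i-1})\le\sum_iI(\omega_i;H\mid\omega_{-i}).$$

Expand each term over the rounds by the chain rule. The seed is independent of $\omega$ and contributes nothing. Conditionally on $\omega_{-i}$, the seed and $V_1,\dots,V_{t-1}$, Lemma 8 applies to $V_t$ with $|v_+-v_-|\le1000\,a\,\delta_t/\sqrt m$. Summing over $i$ and $t$, with $C_1=(8000\pi)^2$,

$$I(\omega;H)\le C_1a^2\sum_t\mathbb E\,\delta_t^2=\frac{C_1\mu\epsilon}m\sum_t\mathbb E\,\delta_t^2.\tag{11}$$

**Step 4: the regret of one round.** Take the comparator $z^*=(y^*,y^*)$ with $y^*=-a\omega/(2\mu)$. Then

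$$Q(z^*)=\mu\|y^*\|^2=\epsilon/4.$$

Since $\epsilon\le\mu$, we have $\|y^*\|\le1/2$, so $z^*$ is allowed in (1). Put $P_t=\frac12\|u_t\|^2$ if $\nu=1$, and $P_t=0$ if $\nu=2$. We claim that

$$F_t(x_t,y_t)-F_t(z^*)\ge P_t+\frac\mu2\|y_t\|^2+a\big(h_\omega(y_t)-h_\omega(y^*)\big)-\frac{5\epsilon}{16}.\tag{12}$$

For $\nu=1$, this follows from (9) and $\frac12a^2m\le\epsilon/16$.

For $\nu=2$, we have $F_t(x_t,y_t)\ge Q(x_t,y_t)+ah_\omega(y_t)$. The functions $h_{\omega,w}$ and $h_\omega$ agree at $x_t$ and are $\sqrt m$-Lipschitz. Using $(s-w)_+\le s^2/(4w)$,

$$\begin{aligned}F_t(z^*)-\frac\epsilon4-ah_\omega(y^*)&\le\big(2a\sqrt m\,\|y^*-x_t\|-w\big)_+\\&\le\frac\mu8\|y^*-x_t\|^2\ \le\ \frac\epsilon{16}+\frac\mu4\|x_t\|^2.\end{aligned}$$

The last term is absorbed by the term $\frac\mu2\|x_t\|^2$ of $Q(x_t,y_t)$. This proves (12).

Next, apply Lemma 4(b) to a subgradient $p$ of $h_\omega$ at $y^*$:

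$$\begin{aligned}a\big(h_\omega(y_t)-h_\omega(y^*)\big)&\ge a\langle p,y_t\rangle+\frac\epsilon{2m}\langle p,\omega\rangle\\&\ge a\langle\omega,y_t\rangle-a\sqrt{2D_t}\,\|y_t\|+\frac\epsilon2\Big(1-\frac{D_t}m\Big).\end{aligned}$$

Let $\hat\omega=\mathbb E[\omega\mid H]$. Since $y_t$ is a function of $H$, we have $\mathbb E\langle\omega,y_t\rangle\ge-\mathbb E\big[\|\hat\omega\|\,\|y_t\|\big]$. Completing the square gives

$$\frac\mu2\|y_t\|^2-a\big(\|\hat\omega\|+\sqrt{2D_t}\big)\|y_t\|\ge-\frac\epsilon m\big(\|\hat\omega\|^2+2D_t\big).$$

Substituting these bounds into (12),

$$\mathbb E\big[F_t(x_t,y_t)-F_t(z^*)\big]\ge\mathbb EP_t+\frac{3\epsilon}{16}-\frac\epsilon m\,\mathbb E\Big[\|\hat\omega\|^2+\frac52D_t\Big].\tag{13}$$

**Step 5: conclusion.** Suppose first that $\nu=1$ and $\sum_t\mathbb E\|u_t\|^2>20T\epsilon$. Since $\|\hat\omega\|^2\le m$ and $D_t\le3m$, the sum of (13) over $t$ is at least $10T\epsilon-9T\epsilon=T\epsilon$.

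In every other case, $\sum_t\mathbb E\,\delta_t^2\le64T\epsilon^\nu$. For $\nu=2$ this is an equality. For $\nu=1$ it follows from $\delta_t^2\le2\|u_t\|^2+2\mu\epsilon$. Then (11) and (8) give

$$I(\omega;H)\le512\,C_1c_1^2\,m\le10^{-4}m,$$

once $c_1$ is a small enough absolute constant. By (5), $\mathbb ED_t\le0.068\,m$ for every $t$.

To bound $\hat\omega$, apply (4) with $\Psi=\langle\omega,\hat\omega\rangle-\frac12\|\hat\omega\|^2$. Since $\mathbb Ee^{\langle\omega,v\rangle}\le e^{\|v\|^2/2}$ for each fixed $v$, we get

$$\mathbb E\|\hat\omega\|^2\le2I(\omega;H)\le0.0002\,m.$$

The right side of (13) is therefore at least $(0.1875-0.0002-0.17)\epsilon\ge\epsilon/60$.

In all cases, the sum of (13) over $t$ is at least $T\epsilon/60$. The offsets $\xi_t$ cancel in (1), and $f_t$ is $F_t/8$ plus a constant. Hence

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T\epsilon}{480}=\frac{c_1}{480}\,T\,\varepsilon_\nu(\alpha).\qquad∎$$
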